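# How often does K-means find the global optimum?

Claude

*Autonomous unpublished manuscript*

## Abstract

A stopping rule for random restarts can certify that further restarts are unlikely to produce anything new. How likely is it then that the answer is optimal, and how wrong is it otherwise? We answer both questions for Lloyd's K-means algorithm on a large i.i.d. sample, in one dimension and for chain-like clusterings in any dimension. Let $J$ be the Jacobian of the population Lloyd map at the optimum, and let $\Delta=\det(I-J)$. A typical run attracted to that optimum returns the best partition of the sample with limiting probability $\sqrt\Delta$. No bounded number of restarts raises this above $2\sqrt\Delta-\Delta$, which is 1.2% for ten clusters of uniform data on an interval. We also obtain the joint limit law of the number of misassigned points and the excess cost, and show that a small search between the outcomes of the restarts recovers the optimum.

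## 1 Introduction

K-means is usually solved by running Lloyd's algorithm from several random starts and keeping the best result. Dick et al. (2014) propose to stop once the *missing mass*, the probability that another restart gives a new local minimum, is small with high confidence. Four of their benchmarks are K-means problems. Their guarantee concerns what further restarts would find, which leaves a question open: *when the restarts have nothing new to offer, what is the probability that they have found the optimum?*

Take a large uniform sample from an interval. The population problem has a single stationary point, and Lloyd's iteration converges to it from every start. One might expect the success probability to tend to one, because the landscape approaches a benign limit. One might also expect it to tend to zero, because ever more partitions are nearly optimal. We show that for a single run it tends to
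$$\frac{\sqrt K}{2^{K-1}}.$$

This is a case of a general law. Restarts end in one of two partitions, and the optimum lies between them. The errors of these two partitions are asymptotically independent and identically distributed. Their sum can be computed by counting mappings of a finite set, so the law of each error is a convolution square root.

### 1.1 Problem Formalization

Fix $K\ge2$ and $d\ge1$. Let $X_1,\dots,X_m$ be i.i.d. from a law $P$ on $\mathbb R^d$ with finite second moment and a bounded density $\rho$, taken to be zero outside the support $\Omega$. If $d\ge 2$, we assume that $\Omega$ is bounded. Limits are taken as $m\to\infty$.

A partition $A$ gives each data point a label in $\{1,\dots,K\}$. We write $\bar A$ for its vector of cluster means, $f(A)$ for its within-cluster sum of squares, and $A^*$ for the almost surely unique minimizer of $f$, up to relabelling. The number of points labelled differently by $A$ and $B$ is $\operatorname{dist}(A,B)$.

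Centers $c=(c_1,\dots,c_K)$ have Voronoi cells $V_a(c)$ and induce the nearest-center partition $\Pi(c)$. Lloyd's algorithm starts from $\Pi(c)$ and iterates $L(A)=\Pi(\bar A)$. A *local minimum* is a fixed point of $L$. The population Lloyd map is $T_a(c)=\mathbb E[X\mid X\in V_a(c)]$.

## 2 Overview of Existing Results

### 2.1 Stopping Rules

Boender and Rinnooy Kan (1987) place a prior on the probabilities of the local minima. Dick et al. (2014) bound the missing mass by means of the Good–Turing estimator, and de Amorim (2026) gives a Good–Turing criterion for k-means++. These rules treat the distribution of outcomes as unknown and do not derive it from the clustering problem.

### 2.2 Analyses of K-means

**Large samples.** The optimal centers are consistent and asymptotically normal (Pollard, 1981, 1982), and Lloyd's algorithm is consistent as well (Sabin and Gray, 1986). The partitions we compare have centers at distance of order $1/m$, so these results do not distinguish them.

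**Success and failure.** Lloyd's algorithm recovers well-separated clusters from a good start (Lu and Zhou, 2016). In high dimension with strong noise, almost every partition is a fixed point (Lederman et al., 2026). We know of no published calculation of the success probability for a fixed population whose clusters touch.

### 2.3 Related Probabilistic Results

For the arrival times $s_i$ of a unit Poisson process and $0\le\lambda\le1$, Vysotsky (2007, 2008) proved by a long calculation that
$$\mathbb P\Big(\sum_{i\le k}(s_i-i\lambda)\ge0\text{ for all }k\Big)=\sqrt{1-\lambda}\,e^{-\lambda/2}.$$
After a shift by $\lambda/2$, this is the one-point case of the identity $p=\sqrt\Delta$ in Proposition 3. Our proof adapts the classical idea of splitting a path at its minimum (Feller, 1971, Chapter XII; see Bertoin, 1998, for integrated processes) to a function on subsets. The decomposition of a mapping into cycles of trees is also classical. The generating functions in Theorems 1 and 2 resemble those for unicyclic and bicyclic multigraphs in Janson et al. (1993).

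## 3 A square-root law

### 3.1 The boundary matrix

Let $z$ minimize $\mathbb E\min_a|X-c_a|^2$, and put $\pi_a=P(V_a(z))$. Define the faces
$$F_j=\Omega\cap\overline{V_j(z)}\cap\overline{V_{j+1}(z)},\qquad F=F_1\cup\dots\cup F_{K-1}.$$
On $F_j$ let $\nu(dx)=\rho(x)\sigma(dx)/|z_{j+1}-z_j|$, where $\sigma$ is surface measure (counting measure if $d=1$). For $x\in F_j$, let $w(x)\in(\mathbb R^d)^K$ have the two nonzero blocks
$$w_j(x)=\frac{x-z_j}{\sqrt{\pi_j}},\qquad w_{j+1}(x)=-\frac{x-z_{j+1}}{\sqrt{\pi_{j+1}}}.$$
This is the rescaled change of the means when $x$ is *advanced* from cluster $j+1$ to cluster $j$. Set
$$\kappa(x,x')=\langle w(x),w(x')\rangle,\qquad J=\int ww^\top d\nu,\qquad\Delta=\det(I-J).$$
Lemma 1 shows that $J$ is the Jacobian of $T$ at $z$ in rescaled coordinates.

**Assumption 1.** *The minimizer $z$ is unique up to relabelling, and its centers can be numbered so that:*

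1. *Closed cells with non-consecutive labels do not meet in $\Omega$.*
2. *For each $j$, $\nu(F_j)>0$ and $\rho$ is continuous at $\sigma$-almost every point of $F_j$.*
3. *$\kappa(x,x')>0$ whenever $x,x'$ lie on the same face or on consecutive faces.*
4. *$\Delta\ne0$.*

Conditions 1 and 3 always hold when $d=1$. In general, condition 3 holds if each center sees two points of one of its faces at an acute angle, and points of its two different faces at an obtuse angle. For all other pairs of faces, $\kappa=0$.

We make Assumption 1 throughout. The integral operator with kernel $\kappa$ is nonnegative and irreducible, and has the same nonzero spectrum as $J$. By the Perron–Frobenius theorem, the top eigenvalue $\lambda$ of $J$ is simple and has a unit eigenvector $v$ with $\min_F\langle w,v\rangle>0$. Lemma 1 gives $\lambda<1$. Fix $\lambda'\in(\lambda,1)$.

### 3.2 Description of the limit model

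Let $\Xi$ be a Poisson process on $F\times(0,\infty)$ with intensity $\nu(dx)\,ds$. A point $(x,s)$ represents an observation near the boundary point $x$, with rescaled margin $s$. For finite $S\subset\Xi$, define
$$W(S)=\sum_S w(x),\qquad H(S)=\sum_S s-\tfrac12|W(S)|^2,$$
$$\Phi(S)=\{(x,s)\in\Xi:s<\langle w(x),W(S)\rangle\}.$$
Here $H(S)$ is the rescaled cost of advancing $S$, and $\Phi$ is a Lloyd step. Call $S$ *stable* if $\Phi(S)=S$.

**Proposition 1.** *Almost surely there is a greatest stable set $S^{\max}$. Moreover, $H$ has a unique minimizer $S^{\rm opt}$, and it is stable.*

*Proof.* Since $\kappa\ge0$, the map $\Phi$ preserves inclusion. Let $\Xi_r=\{(x,s)\in\Xi:s<r\langle w(x),v\rangle\}$. The strong law gives $W(\Xi_r)/r\to\lambda v$, so $\Phi(\Xi_r)\subset\Xi_{\lambda'r}$ for all $r\ge r_0$, with $r_0$ finite. Hence all stable sets lie in the finite invariant set $\Xi_{r_0}$. Iterating $\Phi$ from that set gives the greatest one.

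We have $H(S)=\min_u\big[\sum_S(s-\langle w,u\rangle)+|u|^2/2\big]$, with the minimum at $u=W(S)$. Ties have probability zero, so $H(\Phi(S))<H(S)$ unless $S$ is stable. Every orbit stays in a finite set, and therefore reaches a stable set. Distinct sets almost surely have distinct values of $H$. □

Define a measure on finite configurations $S=\{(x_i,s_i)\}_{i\le k}$, $k\ge0$, by
$$M(dS)=\frac1{k!}\prod_{i=1}^k e^{-\int\kappa(x_i,\cdot)\,d\nu}\;\mathbf 1\{0<s_i<\langle w(x_i),W(S)\rangle\}\,\nu(dx_i)\,ds_i .$$
For stable $S$, let $\Xi^S$ be $\Xi\setminus S$ with each $s$ lowered by $\langle w(x),W(S)\rangle$. The multivariate Mecke formula (Last and Penrose, 2017, Theorem 4.4) gives, for $\varphi\ge0$,
$$\mathbb E\sum_{S\text{ stable}}\varphi(S,\Xi^S)=\int M(dS)\,\mathbb E\,\varphi(S,\Xi).\tag{1}$$
Indeed, the product of exponentials is the probability that no other point lies below the level $\langle w,W(S)\rangle$. Above that level, the lowered process is a copy of $\Xi$.

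For measurable $t:F\to[0,1]$, let $g_t:F\to[0,1]$ solve
$$g_t(x)=t(x)\exp\Big(\int\kappa(x,x')\big(g_t(x')-1\big)\nu(dx')\Big),$$
and put $J_t=\int g_t\,ww^\top d\nu$. The equation is a contraction in $L^2(\nu)$ on such functions, so it has a unique solution. In particular $g_1=1$.

**Proposition 2.** *The set $S^{\max}$ has law $\Delta M$, and*
$$\mathbb E\prod_{S^{\max}}t(x)=\frac{\Delta}{\det(I-J_t)}.$$

*Proof.* Integrating out the $s_i$ in $M$ gives
$$\prod_{i}\sum_{l}\kappa(x_i,x_l)=\sum_{\phi:[k]\to[k]}\prod_i\kappa(x_i,x_{\phi(i)}).$$
A mapping is a set of cycles of rooted trees. By recursion on the height, the trees rooted at $x$ have total weight $g_t(x)$. Cycles of $l$ trees therefore have weight $\operatorname{tr}(J_t^l)/l$, and
$$\int\prod_St(x)\,M(dS)=\exp\sum_{l\ge1}\frac{\operatorname{tr}(J_t^l)}l=\frac1{\det(I-J_t)}.$$
The stable supersets of a stable $S$ correspond exactly to the stable sets of $\Xi^S$. By (1), $S^{\max}$ thus has law $\mathbb P(S^{\max}=\emptyset)\,M$. Taking $t=1$ shows that the constant is $\Delta$. □

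Call a configuration *positive* if $H>0$ on all its nonempty finite subsets. Let $M_+$ be the restriction of $M$ to positive configurations.

**Proposition 3.** *The probability $p$ that $\Xi$ is positive equals $\sqrt\Delta$. The pairs*
$$\big(|S^{\rm opt}|,\,-H(S^{\rm opt})\big)\quad\text{and}\quad\big(|S^{\max}\setminus S^{\rm opt}|,\;H(S^{\max})-H(S^{\rm opt})\big)$$
*are independent, and each has the law of $(|S|,H(S))$ under $\sqrt\Delta\,M_+$. Furthermore,*
$$\mathbb E\prod_{S^{\rm opt}}t(x)=\sqrt{\frac{\Delta}{\det(I-J_t)}}.\tag{2}$$

*Proof.* For stable $S$, let $S^\vee$ be its image under the reflection $s\mapsto\langle w(x),W(S)\rangle-s$. This reflection preserves $M$, and $H(S^\vee)=-H(S)$. For $S_1\subset S$ and finite $S_2\subset\Xi\setminus S$, expanding the square gives
$$H\big((S\setminus S_1)\cup S_2\big)-H(S)=H(\tilde S_1)+H(\tilde S_2)+\langle W(S_1),W(S_2)\rangle,$$
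where $\tilde S_1$ and $\tilde S_2$ are the corresponding subsets of $S^\vee$ and $\Xi^S$. The last term is nonnegative, and vanishes if either set is empty. Hence $S=S^{\rm opt}$ if and only if $S^\vee$ and $\Xi^S$ are both positive.

By (1), $(S^{\rm opt})^\vee$ and $\Xi^{S^{\rm opt}}$ are therefore independent. The first has law $pM_+$, so $M_+$ has total mass $1/p$. The second is distributed as $\Xi$ conditioned to be positive.

Since $S^{\rm opt}\subset S^{\max}$, the process $\Xi$ is positive exactly when $S^{\max}$ is. Proposition 2 now gives $p=\Delta/p$. It also shows that, conditionally on positivity, $S^{\max}$ has law $pM_+$. Applied to $\Xi^{S^{\rm opt}}$, this says that the lowered set $S^{\max}\setminus S^{\rm opt}$ is an independent copy of $(S^{\rm opt})^\vee$. This proves the claim about the pairs. It also shows that the square of the left side of (2) is $\mathbb E\prod_{S^{\max}}t(x)$. □

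### 3.3 Theoretical analysis

Let $D$ be block diagonal with blocks $\pi_a^{-1/2}I_d$. Let $\mathcal A^\pm$ be the set of starts $c$ for which, after relabelling, $D^{-1}(T^lc-z)$ tends to zero with direction tending to $\pm v$.

**Proposition 4.** *The sets $\mathcal A^\pm$ are open, and their union contains almost every point of a neighborhood of $z$. If $d=1$ and $\rho$ is log-concave, it contains almost every point of $\Omega^K$.*

The proof is in the appendix. From now on, labels are matched to those of $z$. Write $A\le B$ if no point has a larger label in $B$ than in $A$, so that advancing points increases a partition.

**Theorem 1.** *There are data-dependent partitions $G^-$ and $G^+$ with the following properties.*

1. *Fix compact sets $\mathcal C^\pm\subset\mathcal A^\pm$. With probability tending to one, every run started in $\mathcal C^\pm$ ends at $G^\pm$, and $G^-\le A^*\le G^+$.*
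2. *The two pairs $\big(\operatorname{dist}(G^\pm,A^*),\;m(f(G^\pm)-f(A^*))\big)$ converge jointly in law to independent copies of a pair $(Y,Z)$. This pair is distributed as $(|S|,2H(S))$ under $\sqrt\Delta\,M_+$.*

*In particular, for constant $t\in[0,1]$,*
$$\mathbb P(G^\pm=A^*)\to\sqrt{\det(I-J)},\qquad \mathbb E\,t^Y=\sqrt{\frac{\det(I-J)}{\det(I-J_t)}}.$$

*Proof.* Lloyd's map is monotone near $z$, and $G^\pm$ are its extreme fixed points there. The run that reaches $G^-$ sees the points ahead of its boundaries only through their counts and sums. Those points therefore converge to $\Xi$, and Proposition 3 applies. The appendix gives the full proof. □

The means of the limit variables are explicit.

**Theorem 2.** *Let $R(x,x')=\langle w(x),(I-J)^{-1}w(x')\rangle$. With all integrals taken against $\nu$,*
$$\mathbb EY=\frac12\int R(x,x)+\frac12\iint R(x,x)R(x,x'),$$
$$\mathbb EZ=\frac14\int R(x,x)^2+\frac14\iint R(x,x)R(x,x')R(x',x')+\frac16\iint R(x,x')^3.$$

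*Proof.* We differentiate (2), and use a scaling identity to express $\mathbb EZ$ through second moments of $W(S^{\rm opt})$. The calculation is in the appendix. □

Since the optimum lies between the two outcomes, it can be recovered from them.

> **Algorithm 1: Search between the outcomes.** Run $n$ restarts and match their labels. Fix the points on which all outcomes agree. Try every combination of the observed labels on the remaining points, and return the best partition.

**Corollary 1.** *Given the data, draw starts independently from a law $\mu_m$. Suppose that $\mu_m\to\mu$ weakly in probability, where $\mu(\mathcal A^+)=\alpha$ and $\mu(\mathcal A^-)=1-\alpha$. Put $q_n=\alpha^n+(1-\alpha)^n$.*

1. *The best of $n$ restarts is $A^*$ with limiting probability $q_n\sqrt\Delta+(1-q_n)(2\sqrt\Delta-\Delta)$.*
2. *A stopping rule that uses $O_P(1)$ restarts finds $A^*$ with probability at most $2\sqrt\Delta-\Delta+o(1)$.*
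3. *Algorithm 1 searches over $O_P(1)$ points and returns $A^*$ with limiting probability $1-q_n(1-\sqrt\Delta)$.*

*Proof.* The sets $\mathcal A^\pm$ are open, so compact subsets carry all but an arbitrarily small part of $\mu_m$ with probability tending to one. The sides of the $n$ starts are thus asymptotically i.i.d. and independent of the data. They all coincide with limiting probability $q_n$. Now apply Theorem 1. □

For a log-concave density on the line satisfying Assumption 1, this covers starts with any density on $\Omega^K$. It also covers random data points and k-means++, whose laws converge to population versions that have densities.

Part 2 applies to the rule of Dick et al. (2014) with any fixed parameters. With only two outcomes there are at most two singletons, so that rule stops after a bounded number of restarts.

## 4 Examples

**Uniform data on $[0,1]$.** Each boundary has $\nu$-mass $K$. The operator $\kappa$ is the tridiagonal matrix of order $K-1$ with entries $(1,2,1)/4$, and its eigenvalues are $\cos^2(j\pi/2K)$. The inverse of the identity minus this matrix has entries $4i(K-j)/K$ for $i\le j$. Hence
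$$\Delta=\frac K{4^{K-1}},\qquad \mathbb EY=\frac{2(K^4-1)}{15}-\frac{K(K^2-1)}6 .$$

**Gaussian data on the line, $K=2$.** The only nonzero eigenvalue of $J$ is $2/\pi$.

**Uniform data on an ellipse, $K=2$.** Let the semi-axes satisfy $a>3\pi b/4$. Mapping the ellipse to a disc shows that the best cut is perpendicular to the long axis. It is central because the marginal is symmetric and log-concave (Kieffer, 1983). On this cut, $\kappa(x,x')=4\big((4a/3\pi)^2+xx'\big)>0$ for $x,x'\in[-b,b]$. The eigenvalues are $16/(3\pi^2)$ and $b^2/a^2$.

The table evaluates the limit formulas. The column for many restarts assumes $0<\alpha<1$.

| Data | $K$ | Success, one run | Success, many restarts | $\mathbb EY$ |
|---|---|---|---|---|
| Gaussian | 2 | 0.603 | 0.842 | 2.41 |
| Ellipse, $a=3b$ | 2 | 0.639 | 0.870 | 1.41 |
| Uniform | 2 | 0.707 | 0.914 | 1 |
| Uniform | 3 | 0.433 | 0.679 | 6.67 |
| Uniform | 5 | 0.140 | 0.260 | 63.2 |
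| Uniform | 10 | 0.0062 | 0.0123 | 1168.2 |

## 5 Conclusion

We found the limit law of the error that Lloyd's algorithm makes relative to the exact K-means optimum. Even when the population has no spurious minimum, the missing mass can tend to zero while the optimum is very likely unseen. This is a statement about the partition: the excess cost is only of order $1/m$, against a total cost of order $m$. The proof uses $\kappa\ge0$ both to order the local minima and to split the model at its optimum. The success probability without this sign condition remains open.

## A Appendix

### A.1 Notation

Choose disjoint bounded neighborhoods $N_j$ of $F_j$ in $\Omega$. Put $N=\bigcup_jN_j$, and extend $w$ and $\kappa$ to $N$ by the same formulas. We take the neighborhoods small enough that:

- $\langle w,v\rangle$ is bounded below by a positive constant, and so is $\kappa$ on $N_i\times N_j$ for $|i-j|\le1$;
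- for $c$ near $z$, the two centers nearest to any point of $\overline{N_j}$ are $c_j$ and $c_{j+1}$.

For $c$ near $z$, points of $\Omega\setminus N$ keep their label under $z$. A point $x\in N_j$ gets label $j$ or $j+1$ according as its margin
$$\gamma(x;c)=\tfrac12\big(|x-c_j|^2-|x-c_{j+1}|^2\big)$$
is negative or positive. Uniformly on $N$,
$$\gamma(x;c+Dh)=\gamma(x;c)-\langle w(x),h\rangle+O\big(|h|(|h|+|c-z|)\big).\tag{3}$$
Write $c\preceq c'$ if $\gamma(\cdot\,;c')\le\gamma(\cdot\,;c)$ on $N$. This implies $\Pi(c)\le\Pi(c')$. By (3), there is $\eta>0$ such that
$$c\preceq c+Dh\quad\text{whenever }|c-z|\le\eta,\ \ 0<|h|\le\eta,\ \ \big|h/|h|-v\big|\le\eta.\tag{4}$$

Polyhedra $V$ with at most $2K$ facets form a VC class, and $\mathbb E|X|^2<\infty$. The maximal inequality for such classes (van der Vaart and Wellner, 1996, Theorem 2.14.1) gives
$$\sup_V\Big|\sum_{i}(1,X_i)\mathbf 1_V(X_i)-m\int_V(1,x)\,dP\Big|=O_P(\sqrt m).\tag{5}$$

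### A.2 Proofs and Lemmas

**Lemma 1.** *Fix $b>0$, and let $c\to z$ and $\epsilon\downarrow0$. Restrict $\epsilon^{-1}P$ to $\{x\in N:|\gamma(x;c)|\le b\epsilon\}$. Its image under $x\mapsto(x,\gamma(x;c)/\epsilon)$ converges weakly to $\nu\otimes ds$ on $F\times[-b,b]$. Moreover, as $c\to z$ and $h\to0$,*
$$T(c+Dh)-T(c)=DJh+o(|h|),\tag{6}$$
*and $\lambda<1$.*

*Proof.* On $N_j$, the margin is affine in $x$ with gradient $c_{j+1}-c_j$. Integrate over its level sets. The first claim follows by dominated convergence, since $\rho$ is bounded and continuous at almost every point of $F_j$.

For $c'=c+Dh$,
$$T_a(c')-T_a(c)=\frac1{P(V_a(c'))}\int\big(x-T_a(c)\big)\big(\mathbf 1_{V_a(c')}-\mathbf 1_{V_a(c)}\big)\,dP.$$
The population cost has gradient with blocks $2P(V_a(c))(c_a-T_a(c))$, so $T(z)=z$. By (3), the points that change label have margins between $0$ and $\langle w,h\rangle+o(|h|)$. Apply the first claim with $\epsilon=|h|$, along subsequences on which $h/|h|$ converges. This gives $D\int w\langle w,h\rangle\,d\nu+o(|h|)$, which is (6).

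The Hessian of the population cost at $z$ is therefore $2D^{-1}(I-J)D^{-1}$. It is positive semidefinite and $\Delta\ne0$, so $\lambda<1$. □

Fix a sufficiently small $\delta>0$. Put $c^\pm=z\pm\delta Dv$ and $\mathcal I=\{A:\Pi(c^-)\le A\le\Pi(c^+)\}$.

**Lemma 2.** *With probability tending to one, $A\le B$ in $\mathcal I$ implies $c^-\preceq\bar A\preceq\bar B\preceq c^+$. Consequently, the runs from $c^-$ and $c^+$ converge monotonically to the least and greatest local minima $G^-$ and $G^+$ in $\mathcal I$. Their means are $z+O_P(m^{-1/2})$, and part 1 of Theorem 1 holds.*

*Proof.* With probability tending to one, $\Pi(c^-)$ and $\Pi(c^+)$ differ on $O(\delta m)$ points, all in $N$. Every partition in $\mathcal I$ then has means $z+O(\delta)$ and cluster sizes $m(\pi_a+O(\delta))$. Advancing one point $x'\in N_i$ changes only the means $i$ and $i+1$, and the change is
$$D\big(w(x')+O(\delta)\big)/m.\tag{7}$$
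For $x\in N_j$ with $|i-j|\le1$, the margin changes by $-(\kappa(x,x')+O(\delta))/m<0$. For other $j$ it does not change. Advancing one point at a time proves $\bar A\preceq\bar B$.

By (5) and (6), the means of $\Pi(c^\pm)$ are $z\pm\lambda\delta Dv+o(\delta)+o_P(1)$. The two outer inequalities now follow from (4). Thus $L$ is a monotone map of $\mathcal I$ into itself, and iterating it from the two ends gives its extreme fixed points.

The means $c$ of any such fixed point satisfy $|c-T(c)|=O_P(m^{-1/2})$ by (5). Since $I-J$ is invertible, (6) gives $|c-z|=O_P(m^{-1/2})$.

The partition $A^*$ is a local minimum. Its means converge to the unique population minimizer $z$ (Pollard, 1981; Graf and Luschgy, 2000, Section 4). By (4), it lies in $\mathcal I$ with probability tending to one, so $G^-\le A^*\le G^+$.

Finally, let $c^0\in\mathcal A^+$. Choose $l$ such that $T^lc^0=z+Dh$, with $|h|$ much smaller than $\delta$ and $h/|h|$ within $\eta/2$ of $v$. By continuity of $T$, (4) and (5), with probability tending to one the $l$-th empirical iterate $c$ of every start near $c^0$ satisfies $G^+\le\Pi(c)\le\Pi(c^+)$. By monotonicity, these runs end at $G^+$. A finite cover handles $\mathcal C^+$, and $\mathcal C^-$ is symmetric. □

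**Lemma 3.** *Let $q=P(\cdot\mid U)$, where $U$ may depend on $k$ and $P(U)$ is bounded below. Draw $k$ independent points from $q$, and condition on their sum being a given vector $y=k\int x\,dq+O(\sqrt k)$. As $k\to\infty$:*

1. *Any fixed $\lceil k/2\rceil$ of the points have a bounded density with respect to their unconditioned law.*
2. *If the sets $E\subset U$ are uniformly bounded and $kq(E)=O(1)$, the points in $E$ are within total variation $o(1)$ of a Poisson process with intensity $kq|_E$.*

*Proof.* These laws have uniformly bounded densities, and $|x|^2$ is uniformly integrable under them. Hence their covariances lie in a compact set of positive definite matrices. Their characteristic functions have a uniform second-order expansion at zero, are bounded in $L^2$, and have modulus uniformly below one outside any neighborhood of zero. The Fourier proof of the local limit theorem (Feller, 1971, Section XV.5) therefore applies uniformly:
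$$\sup_u\Big|k^{d/2}q^{*k}\Big(k\textstyle\int x\,dq+\sqrt k\,u\Big)-\varphi_q(u)\Big|\to0,$$
where $\varphi_q$ is the centered normal density with the covariance of $q$.

The density in part 1 is $q^{*\lfloor k/2\rfloor}(y-\sum x_i)/q^{*k}(y)$, which is bounded.

For part 2, let $\tilde q=P(\cdot\mid U\setminus E)$. The density of finding exactly the points $x_1,\dots,x_l$ in $E$ is
$$\frac{k!}{(k-l)!}\prod_{i\le l}q(x_i)\;(1-q(E))^{k-l}\;\frac{\tilde q^{*(k-l)}(y-\sum x_i)}{q^{*k}(y)}.$$
The means and covariances of $q$ and $\tilde q$ differ by $O(1/k)$. For fixed $l$, the last ratio thus tends to one uniformly. The remaining factors are asymptotic to the Poisson density. The Poisson counts are tight, so convergence in total variation follows. □

**Proof of Theorem 1**

Part 1 is contained in Lemma 2. We prove part 2 in three steps.

*Step 1: the points ahead of $G^-$ are asymptotically Poisson.* Let $c^0=c^-,c^1,\dots$ be the centers of the run from $c^-$, and put $U_a^l=\bigcap_{i\le l}V_a(c^i)$. First reveal only the count and the sum of the data in each $U_a^0$. This determines $c^1$. At step $l\ge1$, reveal the points in each $U_a^{l-1}\setminus U_a^l$. This determines $c^{l+1}$. Stop when the centers repeat or a cluster is empty, and call the final centers and regions $c$ and $U_a$.

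Given what has been revealed, the hidden samples in the regions $U_a^l$ are independent. Each is an i.i.d. sample from $P(\cdot\mid U_a^l)$ of known size, conditioned on its sum. This follows by induction, because each newly inspected region is determined by the past. It also holds at the final step, which is a stopping time.

On the event of Lemma 2, $c$ is the vector of means of $G^-$, and $c^0\preceq c^1\preceq\cdots$. Hence $U_a=V_a(c^-)\cap V_a(c)$ up to a $P$-null set, and $U_{j+1}$ contains $\{x\in N_j:\gamma(x;c)>0\}$. By (5), the hidden counts and sums deviate from their population values by $O_P(\sqrt m)$.

After discarding revealed histories of arbitrarily small probability, we may therefore work along deterministic histories with $c\to z$ to which Lemma 3 applies. Lemmas 1 and 3 show that
$$\Xi_m=\big\{(X_i,\,m\gamma(X_i;c)):X_i\in N,\ \gamma(X_i;c)>0\big\}$$
converges in law to $\Xi$ on every window $s\le b$.

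*Step 2: $G^+$ lies in a bounded window.* For $1\le r\le\delta m/2$, let $c(r)=c+rDv/m$. Let $E_r$ be the part of $N$ that is advanced when $c$ is replaced by $c(r)$. Fix $\epsilon>0$ much smaller than $\eta(\lambda'-\lambda)$. By Lemma 1, for $\delta$ small and $m$ large,
$$mP(E_r)=O(r),\qquad\Big|m\int_{E_r}w\,dP-\lambda rv\Big|\le\epsilon r .$$
Split each hidden sample into two halves. Without the conditioning, the sum of $(1,w)\mathbf 1_{E_r}$ over a half has variance $O(r)$. We apply Chebyshev's inequality and part 1 of Lemma 3. Except with probability $O(1/r)$, the set $E_r$ contains $O(r)$ points, and their vectors $w$ sum to within $2\epsilon r$ of $\lambda rv$.

By (7), the means of $\Pi(c(r))$ are then $c+Du/m$ with $|u-\lambda rv|\le3\epsilon r$. So (4) gives
$$L\big(\Pi(c(r))\big)\le\Pi\big(c(\lambda'r)\big).$$
Apply this at all scales $r_l=(\lambda')^l\delta m/2$ that exceed a constant $r_*$. The failure probabilities sum to $O(1/r_*)$. By Lemma 2 and (4), $G^+\le\Pi(c(r_0))$ with probability tending to one. Monotonicity and $L(G^+)=G^+$ then give $G^+\le\Pi(c(r_*))$.

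Thus $G^+$ is obtained from $G^-$ by advancing points of $\Xi_m$ with $s=O_P(1)$. The same holds for $A^*$, which lies between them.

*Step 3: passing to the limit.* For $S\subset\Xi_m$ of bounded size in a bounded window, let $A_S$ be $G^-$ with the points of $S$ advanced. Its means are $c+D(W(S)+o(1))/m$. Reassigning $S$ with the centers held fixed increases the cost by $2\sum_Ss/m$. Moving the centers to the new means decreases it by $(|W(S)|^2+o(1))/m$. Hence
$$m\big(f(A_S)-f(G^-)\big)=2H(S)+o(1).$$
By Lemma 2, points with negative margin under $c$ keep their labels in $L(A_S)$. By (3), a point of $\Xi_m$ is advanced in $L(A_S)$ exactly when $s<\langle w(x),W(S)\rangle+o(1)$.

The limit model has no ties. So, in each window, the local minima above $G^-$ and their rescaled costs converge jointly to the stable sets and their values of $2H$. By Step 2 and Proposition 1, we may let the window grow. Then $G^+$ corresponds to $S^{\max}$ and $A^*$ to $S^{\rm opt}$. Proposition 3 completes the proof. □

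**Proof of Theorem 2**

Let $\Gamma=(I-J)^{-1}$. Differentiating the equation for $g_t$ at the constant $t=1$ gives $g'=1+\int\kappa g'\,d\nu$, so $g'(x)=1+\int R(x,x')\,\nu(dx')$. Differentiating (2) gives $\mathbb EY=\frac12\int R(x,x)g'(x)\,\nu(dx)$, as claimed.

Write $W=W(S^{\rm opt})$. In (2), take $t=e^{\langle\xi,w\rangle}$ with $\xi$ in a narrow open cone around $-v$. Then $g_t=e^{\langle u,w\rangle}$, where $u=\xi+\int w(e^{\langle u,w\rangle}-1)\,d\nu$. As $\xi\to0$,
$$u=\Gamma\xi+\tfrac12\Gamma\int w\,\langle w,\Gamma\xi\rangle^2d\nu+O(|\xi|^3).$$
Expanding the logarithm of the determinant, with $w'=w(x')$,
$$\log\mathbb Ee^{\langle\xi,W\rangle}=\frac12\int\Big(\langle u,w\rangle+\tfrac12\langle u,w\rangle^2\Big)R(x,x)+\frac14\iint\langle u,w\rangle\langle u,w'\rangle R(x,x')^2+O(|\xi|^3).$$
This determines the mean and covariance of $W$.

Propositions 1–3 also hold with $\nu$ replaced by $\beta\nu$, for $0<\beta\le1$. Put $C=\beta\langle w,(I-\beta J)^{-1}w'\rangle$ and $Q=\langle w,(I-\beta J)^{-2}w'\rangle$, so that $\partial_\beta C=Q$. Adding the squared norm of the mean to the trace of the covariance gives
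$$\begin{aligned}\mathbb E_\beta|W|^2={}&\tfrac14\iint C(x,x)Q(x,x')C(x',x')+\tfrac12\int C(x,x)Q(x,x)\\&+\tfrac12\iint Q(x,x)C(x,x')C(x',x')+\tfrac12\iint C(x,x')^2Q(x,x').\end{aligned}$$
This is the $\beta$-derivative of the claimed formula for $\mathbb EZ$ with $C$ in place of $R$.

Finally, the function $\beta\mapsto\max_{S\subset\Xi}\big(\beta|W(S)|^2-2\sum_Ss\big)$ is convex and vanishes at $0$. Its value at $1$ has the law of $Z$. Its derivative is almost everywhere $|W|^2$ at the maximizer. That maximizer is $S^{\rm opt}$ for the process $\{(x,s/\beta)\}$, which has intensity $\beta\nu\otimes ds$. Therefore $\mathbb EZ=\int_0^1\mathbb E_\beta|W|^2\,d\beta$. Since $C=0$ at $\beta=0$ and $C=R$ at $\beta=1$, the formula follows. □

**Proof of Proposition 4**

Use the coordinates $h=D^{-1}(c-z)$, and let $\lambda_2<\lambda$ be the second eigenvalue of $J$. By (6), $T$ contracts a small ball around $z$ into itself. In this ball, the difference of two orbits satisfies $e_{l+1}=Je_l+\epsilon_l|e_l|$, where $\epsilon_l$ is uniformly small and tends to zero.

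Each half of the open cone $\{e:|\langle e,v\rangle|>|e-\langle e,v\rangle v|\}$ is therefore preserved. Inside it, $e_l/|e_l|\to\pm v$ and $|e_l|^{1/l}\to\lambda$. Taking one orbit to be constantly $z$ shows that a start lies in $\mathcal A^\pm$ exactly when its orbit enters the corresponding half-cone within the ball. This is an open condition.

Call a start *exceptional* if its orbit converges to $z$ without entering the cone within the ball. Projecting on $v^\perp$ gives $\limsup|h_l|^{1/l}\le\lambda_2$ for such a start. Two starts in the ball that differ by a nonzero multiple of $v$ have a difference that decays at rate $\lambda$, so they cannot both be exceptional. By Fubini's theorem, the exceptional starts in the ball form a null set.

If $d=1$ and $\rho$ is log-concave, there is a unique stationary quantizer, and Lloyd's iteration converges to it (Kieffer, 1983). Take two ordered starts in $\Omega^K$ that differ by a positive multiple of $(1,\dots,1)$. The mean of an interval increases with its endpoints, so every $e_l$ has positive coordinates. So does $v$, and (6) gives $\langle e_{l+1},v\rangle=(\lambda+o(1))\langle e_l,v\rangle$. Again the two starts cannot both be exceptional, and Fubini's theorem applies. □
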